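# Sparse Boosting with a Stopping Criterion that Generalizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting with an $\ell_1$ or mixed-norm penalty stops when no feature is worth adding, adjusting or pruning on the training set. We ask how many examples are needed for a sparse model to pass the same test, with tolerance $\varepsilon$, on the underlying distribution. For $\ell_1$-regularized logistic regression with $n$ bounded features and penalty $\lambda=\varepsilon$, we show that the worst-case answer is $(\log n)/\varepsilon^4$, up to logarithms of the sample size. We then give a booster for binary classification that needs $\tilde O(d/\varepsilon^2)$ examples for any $\lambda\ge0$ and any bounded feature class of VC or pseudo-dimension $d$. It makes $O(1/\varepsilon^2)$ calls to a weak learner that nearly maximizes correlation, and returns one model with $O(1/\varepsilon^2)$ features. The result extends to smooth convex losses with $\ell_1/\ell_2$ and $\ell_1/\ell_\infty$ penalties, including multiclass and multitask logistic losses, with explicit dependence on the number of outputs. For explicitly listed features and constant confidence, a second algorithm removes the extra logarithms. For binary classification with $\lambda\le\varepsilon$, its sample size and sparsity are both optimal up to constants.

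**Keywords:** Boosting, stopping criteria, sample complexity, group sparsity, multiaccuracy.

## 1. Introduction and problem setting

A booster builds a model one feature at a time and has to decide when the model is complete. Duchi and Singer (2009) showed that a sparsity penalty makes this decision for it. Their algorithms add and prune features, and they stop once the weights are optimal and no unused feature has correlation above $\lambda$ with the residual. This certifies that the penalized *training* loss cannot be improved. Their paper ends by asking about the generalization of such boosters. We study the generalization of the certificate itself. When can a booster conclude that its small set of features has exhausted what the feature class offers on new data?

Formally, examples $(x,y)$ are drawn independently from an unknown distribution. The features form a countable class $\mathcal H$ of functions with values in $[-1,1]$. We say that $\mathcal H$ has *dimension* at most $d\ge1$ if, for every finitely supported probability measure $\nu$ and every $u\in(0,1]$, it has a $u$-cover in $L_2(\nu)$ of size at most $(3/u)^d$. A class of $n\ge3$ features has dimension at most $\log n$. A class of VC or pseudo-dimension $v\ge 1$ has dimension $O(v)$ (Haussler, 1995).

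A model $W$ assigns a row $w_h\in\mathbb R^k$ to each feature. Finitely many rows are nonzero, and we call their features *active*. Fix $(p,q)=(2,2)$ or $(\infty,1)$ and a penalty $\lambda\ge0$, and define

$$f_W(x)=\sum_h h(x)w_h,\qquad \|W\|=\sum_h\|w_h\|_p,$$

$$L(W)=\mathbb E\,\ell(f_W(x),y),\qquad Q(W)=L(W)+\lambda\|W\| .$$

The dual norm is $\|G\|_*=\sup_h\|g_h\|_q$. For $k=1$ the penalty is the $\ell_1$ norm. We set $\kappa=1$ if $p=2$ and $\kappa=k$ if $p=\infty$.

Throughout, $\ell(\cdot,y)$ is nonnegative, convex and differentiable on $\mathbb R^k$, with

$$\ell(0,y)\le \ell_0,\qquad \|\nabla\ell(a,y)-\nabla\ell(b,y)\|_q\le\|a-b\|_p. \tag{1}$$

The binary logistic loss and the multitask logistic loss averaged over tasks satisfy this with $\ell_0=\log2$. The multiclass logistic loss does so with $\ell_0=\log k$. Half the squared loss with bounded scalar labels also qualifies. The exponential loss does not.

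The correlation of $h$ with the residual is $g_h(W)=\mathbb E[h(x)\nabla\ell(f_W(x),y)]$, and $G(W)$ collects these rows. We measure the violation of the optimality conditions for $Q$ by

$$\operatorname{viol}(W)=\sup_{h\in\mathcal H}\ \operatorname{dist}_q\big(-g_h(W),\ \lambda\,\partial\|w_h\|_p\big).$$

For an inactive feature, the distance equals $[\|g_h(W)\|_q-\lambda]_+$. This is the stopping test of Duchi and Singer, evaluated on the distribution. By convexity, $\operatorname{viol}(W)\le\varepsilon$ implies

$$\|G(W)\|_*\le\lambda+\varepsilon\qquad\text{and}\qquad Q(W)\le Q(U)+\varepsilon\|U-W\|\quad\text{for all }U. \tag{2}$$

For logistic losses, the first inequality says that the predicted probabilities are $(\lambda+\varepsilon)$-*multiaccurate* with respect to $\mathcal H$. When $\lambda=\varepsilon$, the second gives the usual risk bound $L(W)\le L(U)+2\varepsilon\|U\|$.

Consider binary classification. Estimating $G(W)$ within $\varepsilon$ at one fixed model takes about $d/\varepsilon^2$ examples. A booster visits about $1/\varepsilon^2$ adaptively chosen models, so a fresh sample for each round costs $d/\varepsilon^4$ in total. We first show that minimizing the penalized loss on a single sample, with $\lambda=\varepsilon$, is essentially no better.

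Our main result is that an entire run can be made to cost nearly as little as a single round. Given a weak learner that maximizes correlation to within $\varepsilon/5$, we obtain $\operatorname{viol}(W)\le\varepsilon$ from $\tilde O(\ell_0(d+\kappa)/\varepsilon^2)$ examples. The booster uses at most $100\ell_0/\varepsilon^2$ weak-learner calls and features. The new ingredient is a backward step, which we call *retraction*. It partly undoes a block of rounds whenever that block has changed the residual too much. Convexity ensures that the guaranteed progress survives.

The paper is organized as follows. Sec. 2 proves the lower bound for the penalized empirical minimizer. Sec. 3 analyzes one round of induction and pruning. Sec. 4 introduces retraction and proves the main theorem. Sec. 5 removes the logarithmic factors for explicit features, and Sec. 6 gives lower bounds for all algorithms. A concentration bound is proved in Appendix A.

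**Related work:** The stopping test comes from Duchi and Singer (2009), with a maximum-entropy precursor in Dudík et al. (2007). Multiaccurate predictors built from $O(1/\varepsilon^2)$ features exist by the regularity lemma of Trevisan et al. (2009). Hébert-Johnson et al. (2018) and Kim et al. (2019) learn such predictors by boosting. Fresh samples in every round, or uniform convergence of gradients (Foster et al., 2018), give a sample size proportional to $\varepsilon^{-4}$. Adaptive data analysis (Bassily et al., 2016) lowers the exponent to three for finite classes. Ghai and Singh (2024) reach exponent three in agnostic boosting by reusing examples across rounds. They later reduce the number of *labels* to order $\varepsilon^{-2}$, using additional unlabeled data (Ghai and Singh, 2025).

Exponent two is known for other kinds of output or other goals. Online-to-batch methods attain it for multiaccuracy by mixing many predictors (Okoroafor et al., 2025), and Lu et al. (2026) study the sample complexity when calibration is also required. Da Cunha et al. (2026) obtain near-optimal sample size for classification error in agnostic boosting. Allen-Zhu (2018) and Foster et al. (2019) find small Euclidean gradients of convex objectives from $\tilde O(\varepsilon^{-2})$ examples, without sparsity. To our knowledge, no earlier method attains multiaccuracy with exponent two in the total sample size while using $O(\varepsilon^{-2})$ features and weak-learner calls, even for $k=1$ and $\lambda=0$.

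Several of our tools are borrowed. Estimating gradients through successive differences is due to Nguyen et al. (2017) and Fang et al. (2018). Nested and tree-shaped versions appear in Zhou et al. (2018) and Asi et al. (2021). Our addition is the retraction step, which makes the variance of a difference grow linearly, rather than quadratically, in the number of rounds it spans. Sec. 5 combines recursive regularization (Allen-Zhu, 2018) with dual averaging (Xiao, 2010), a self-bounding argument (Srebro et al., 2010), and Maurey's sampling method (see Shalev-Shwartz et al., 2010). The bias behind Sec. 2 is akin to the degrees-of-freedom effect studied by Bellec and Zhang (2022).

## 2. Termination with $\ell_1$ regularization on a fixed sample

In this section $k=1$ and $\ell(a,y)=\log(1+e^{-ya})$. Let $\hat W$ minimize the average loss on $m$ examples plus $\lambda\|W\|$, where $\lambda>0$. This is the objective of $\ell_1$-regularized AdaBoost and GradBoost for the log-loss.

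The minimizer satisfies the empirical optimality conditions and has norm at most $(\log2)/\lambda$. For $n$ features, the contraction inequality and a union bound over features therefore give, with probability $0.9$,

$$\operatorname{viol}(\hat W)=O\Big((1+1/\lambda)\sqrt{\log(2n)/m}\Big).$$

We show that the factor $1/\lambda$ is necessary. The construction uses weak features that force a large total weight. The minimizer can then redistribute this weight to fit sampling noise at no extra penalty.

**Theorem 1** *There are constants $c,m_0>0$ with the following property. Let $m\ge m_0$, $\log m\le d\le cm$, and $0<\lambda\le c/\sqrt{\log m}$. There are a distribution and a class of at most $e^d$ features such that, with probability at least $0.9$, every minimizer $\hat W$ satisfies*

$$\operatorname{viol}(\hat W)\ge\frac{c}{\log m}\min\Big\{\frac1\lambda\sqrt{\frac dm},\,1\Big\},\qquad \|G(\hat W)\|_*\ge\frac{c}{\log m}\Big(\frac dm\Big)^{1/4}.$$

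**Proof** Let $r=\lfloor d/\log m\rfloor$ and

$$N^\star=\min\Big\{\frac{\sqrt{mr/\log m}}{700\lambda},\ \frac{m}{200\log m}\Big\}.$$

For small $c$ and large $m_0$ we have $\lambda\le1/32$ and $N^\star\ge\max\{r,200\sqrt m\}$. Choose a power of two $b\ge1$ such that $N=br$ lies in $(N^\star/2,N^\star]$.

*The instance.* There is a point $0$ of probability $1/2$, and there are $N$ cells of probability $1/(2N)$ each. The cells form $r$ blocks of size $b$. Every label is $+1$. (Multiplying the label and all features by a common random sign gives an equivalent instance with balanced labels.)

Let $\mathcal Z$ consist of the vectors in $\mathbb R^N$ that sum to zero and whose restriction to each block is zero or a signed row of the $b\times b$ Walsh–Hadamard matrix. Each $z\in\mathcal Z$ defines a feature $h_z$, equal to $8\lambda+z_i/2$ on cell $i$ and to zero at point $0$. One more feature, $t$, equals $1$ on the cells and $-1$ at point $0$. There are at most $(2b+1)^r+1\le m^r\le e^d$ features.

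We claim that

$$\sum_i v_i=0\ \text{ and }\ \|v\|_\infty\le\frac1{2\sqrt b}\quad\Longrightarrow\quad v\in\operatorname{conv}\mathcal Z. \tag{3}$$

Split $v$ into its block means and a remainder. The vertices of $\{a\in[-1,1]^r:\sum_i a_i=0\}$ have entries in $\{0,\pm1\}$, so the first part lies in $\|v\|_\infty\operatorname{conv}\mathcal Z$. In each block, the remainder is a combination of nonconstant Hadamard rows. By Parseval's identity and Cauchy–Schwarz, its coefficients have $\ell_1$ norm at most $\sqrt b\|v\|_\infty$. A product of convex hulls is the convex hull of the product, so the remainder lies in $\sqrt b\|v\|_\infty\operatorname{conv}\mathcal Z$. Since $0\in\mathcal Z$, Eq. (3) follows.

*The sample.* Let $\nu_i$ be the empirical frequency of point $i$ divided by its probability. Put $S=\frac1N\sum_{i=1}^N(\nu_i-1)^2$ and $\tau=\sqrt{12N\log m/m}\le1/4$. With probability at least $0.9$,

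$$\max_{i\ge1}|\nu_i-1|\le\tau,\qquad |\nu_0-1|\le\frac{10}{\sqrt m}\le\frac14,\qquad S\ge \frac Nm. \tag{4}$$

The first bound fails with probability at most $2/m$ by Chernoff's inequality. The second fails with probability at most $0.01$ by Chebyshev's inequality. For the third, Pearson's statistic $\frac m2\big(S+(\nu_0-1)^2\big)$ has mean $N$ and variance $2N+(N^2-4N+1)/m\le3N$ (Haldane, 1937). It is therefore at least $3N/4$, except with probability $48/N$. Together with the second bound, this gives $mS/2\ge3N/4-50\ge N/2$. Assume Eq. (4) from now on.

*The minimizer.* Define scores $f_0,\dots,f_N$ by

$$\frac1{1+e^{f_i}}=\frac1{4\nu_i}\quad(i\ge1),\qquad \frac1{1+e^{f_0}}=\frac{1/4+2\lambda}{\nu_0}.$$

Then $f_0>0$ and $f_i=\log(4\nu_i-1)\ge\log2$. At these scores, the empirical correlation equals $-\lambda$ for every $h_z$ and $+\lambda$ for $t$. Hence any model that realizes them with $w_{h_z}\ge0$ and $w_t\le0$ is a minimizer.

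To build such a model, set $w_t=-f_0$ and write $f_i+f_0=u+v_i$ with $\sum_{i\ge1}v_i=0$. We have $u\ge\log2$ and $\|v\|_\infty\le4\tau$. The choice of $N$ gives $\lambda\tau\sqrt b\le1/200$. By Eq. (3), there is a probability vector $\pi$ with $\sum_z\pi_zz=16\lambda v/u$. The weights $w_{h_z}=u\pi_z/(8\lambda)$ realize the scores.

Every point occurs in the sample and the loss is strictly convex, so all minimizers have these scores. In particular, they all have $w_t=-f_0<0$.

*The violation.* Let $A=\frac1N\sum_{i\ge1}1/\nu_i$. We use the identity $1/\nu=1-(\nu-1)+(\nu-1)^2/\nu$ and the fact that $\frac1N\sum_{i\ge1}\nu_i=2-\nu_0$. They give $A-1\ge(\nu_0-1)+4S/5$. Therefore

$$\lambda-g_t(\hat W)=\frac{A-1}8+\Big(\frac18+\lambda\Big)\Big(1-\frac1{\nu_0}\Big)\ \ge\ \frac S{10}-\frac{|\nu_0-1|}3\ \ge\ \frac N{20m},$$

where the last step uses $N\ge100\sqrt m$. Since $w_t<0$, this is a lower bound on $\operatorname{viol}(\hat W)$. The first claim follows from $r\ge d/(2\log m)$.

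The feature $h_z$ with $z=0$ has correlation $-\lambda A\le-4\lambda/5$. Thus $\|G(\hat W)\|_*\ge\max\{4\lambda/5,\ N/(20m)-\lambda\}$, which is at least a constant times $\max\{\lambda,N/m\}$. Considering $\lambda\ge(d/m)^{1/4}$ and $\lambda<(d/m)^{1/4}$ separately gives the second claim. ■

In the range of the theorem, with $\lambda=\varepsilon<c/\log m$, the minimizer therefore needs $m\log^2m=\Omega(d/\varepsilon^4)$ to reach violation $\varepsilon$.

## 3. Feature induction and pruning with estimated correlations

We return to the general setting. Eq. (1) and convexity imply the standard inequalities (Nesterov, 2018, Theorem 2.1.5)

$$\tfrac12\|\nabla\ell(a)-\nabla\ell(b)\|_q^2\ \le\ \ell(a)-\ell(b)-\nabla\ell(b)\cdot(a-b)\ \le\ \tfrac12\|a-b\|_p^2, \tag{5}$$

where we omit $y$. As $\ell\ge0$, the upper bound also gives $\|\nabla\ell(0,y)\|_q^2\le2\ell_0$. Define

$$\xi_{W,U}(x,y)=\nabla\ell(f_U(x),y)-\nabla\ell(f_W(x),y),\qquad D(W,U)=\mathbb E\|\xi_{W,U}\|_q^2 .$$

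Since $\|f_V(x)\|_p\le\|V\|$, both $\|\xi_{W,U}\|_q$ and $\|G(U)-G(W)\|_*$ are at most $\|U-W\|$. For the same reason,

$$L(W+V)\le L(W)+\langle G(W),V\rangle+\tfrac12\|V\|^2. \tag{6}$$

An estimate $\hat G$ of the correlations is stored as a weighted sample. That is, $\hat g_h=\sum_ih(x_i)c_i$ for some vectors $c_i\in\mathbb R^k$. Set $\alpha=\varepsilon/5$. The *weak learner* receives such a sample and returns a feature with

$$\|\hat g_h\|_q\ge\|\hat G\|_*-\alpha. \tag{7}$$

This is the same search that evaluating the stopping test requires. One round of the booster is shown in Fig. 1.

```
STEP(W, Ĝ)
  CALL the weak learner on Ĝ
  LET h maximize ‖ĝ_h‖_q over the returned feature and the active features
  IF ‖ĝ_h‖_q ≥ λ + 2α                                   // induction
      LET V have the single row v_h, with ‖v_h‖_p = α and ĝ_h·v_h = −α‖ĝ_h‖_q
      RETURN W + V
  FOR each active feature h                             // pruning
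      v_h = argmin_v  ĝ_h·v + λ‖w_h + v‖_p + 3α‖v‖_p
  SET all other rows of V to zero
  IF ‖V‖ > α   RETURN W + αV/‖V‖
  ELSE         HALT the whole run and OUTPUT W + V
```

*Figure 1: One round of induction or pruning.*

The row problems have minimizers, because $\|\hat g_h\|_q<\lambda+2\alpha$ whenever they are solved. For $k=1$, a solution is $v_h=-w_h$ if $\hat g_h\operatorname{sign}(w_h)+\lambda>3\alpha$, and $v_h=0$ otherwise.

**Lemma 2 (Progress or termination)** *Assume Eq. (7) and $\|\hat G-G(W)\|_*\le\alpha$. If STEP halts, its output has violation at most $\varepsilon$. Otherwise it returns a model $U$ with $\|U-W\|=\alpha$ and $Q(U)\le Q(W)-\alpha^2/2$.*

**Proof** Let $\psi(V)=\langle\hat G,V\rangle+\lambda\|W+V\|-\lambda\|W\|$. An induction step has $\psi(U-W)\le-\alpha(\lambda+2\alpha)+\lambda\alpha=-2\alpha^2$. In a pruning step, comparing each $v_h$ with zero gives $\psi(V)\le-3\alpha\|V\|$. Since $\psi$ is convex and $\psi(0)=0$, rescaling gives $\psi(U-W)\le-3\alpha^2$. In both cases, Eq. (6) yields

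$$Q(U)-Q(W)\le\psi(U-W)+\alpha^2+\alpha^2/2\le-\alpha^2/2.$$

Suppose that STEP halts. For active $h$, optimality of $v_h$ places $-\hat g_h$ within $3\alpha$ of $\lambda\,\partial\|w_h+v_h\|_p$. For inactive $h$ the same holds, since Eq. (7) gives $\|\hat g_h\|_q\le\lambda+3\alpha$. Finally, $\|\hat G-G(W+V)\|_*\le\alpha+\|V\|\le2\alpha$. The violation is thus at most $5\alpha$. ■

## 4. Boosting with retraction

It remains to keep $\hat G$ accurate for $O(\ell_0/\alpha^2)$ rounds. We update it by estimating differences $G(U)-G(W)$ on fresh examples, at a cost proportional to $D(W,U)$. If $U$ is reached from $W$ in $2^j$ rounds, smoothness only gives $D(W,U)\le4^j\alpha^2$. We will enforce $D(W,U)=O(2^j\alpha^2)$. The blocks of each length $2^j$ then have the same total cost as a single estimate at the start.

The reason this is possible is that two models with very different residuals have a midpoint whose loss is well below their average loss. For fixed $W$ and $V$, and $\theta\in[0,1]$, define

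$$\phi(\theta;x,y)=\tfrac12\ell(f_W(x),y)+\tfrac12\ell(f_{W+\theta V}(x),y)-\ell(f_{W+\theta V/2}(x),y).$$

Let $J(\theta)$ be its expectation and $\hat J(\theta)$ its average over a sample.

**Lemma 3 (Midpoint gap)** *For every $(x,y)$, the function $\phi$ is continuous and nondecreasing in $\theta$, and*

$$\tfrac18\|\xi_{W,W+\theta V}\|_q^2\le\phi(\theta)\le\tfrac18\theta^2\|V\|^2.$$

**Proof** The function $e(\theta)=\ell(f_{W+\theta V}(x),y)$ is convex, so $\phi'(\theta)=\frac12\big(e'(\theta)-e'(\theta/2)\big)\ge0$. Let $a,a'$ be the two endpoint scores and $b$ their midpoint. Average Eq. (5) for the pairs $(a,b)$ and $(a',b)$. The linear terms cancel. This gives the upper bound, and also

$$\phi(\theta)\ge\tfrac14\|\nabla\ell(a)-\nabla\ell(b)\|_q^2+\tfrac14\|\nabla\ell(a')-\nabla\ell(b)\|_q^2\ge\tfrac18\|\nabla\ell(a)-\nabla\ell(a')\|_q^2 .$$

■

Let $\Delta_j=2^{j-1}\alpha^2$, the progress that Lemma 2 guarantees in $2^j$ rounds. Let $K$ be the least integer with $\Delta_K>\ell_0$, and put $T=2^K$. The algorithm is given in Fig. 2. The integer $M$ controls the batch sizes and is chosen below.

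```
MAIN
  DRAW 2^K M examples and SET ĝ_h = average of h(x)∇ℓ(0,y)
  OUTPUT BOOST(K, 0, Ĝ)                  // unless STEP halts the run first

BOOST(j, W, Ĝ)
  IF j = 0   RETURN STEP(W, Ĝ)
  W' = BOOST(j−1, W, Ĝ)
  DRAW 2^j M fresh examples
  SET ĝ'_h = ĝ_h + average of h(x) ξ_{W,W'}(x,y)
  W'' = BOOST(j−1, W', Ĝ')
  RETURN RETRACT(j, W, W'' − W)

RETRACT(j, W, V)
  DRAW 2^j M fresh examples and form Ĵ
  IF Ĵ(1) ≤ 3Δ_j   RETURN W + V
  FIND θ with 2Δ_j ≤ Ĵ(θ) ≤ 3Δ_j by bisection
  RETURN W + θV/2
```

*Figure 2: Boosting with retraction. Updating $\hat G$ appends weighted examples to a list, so the features are never enumerated.*

The bisection takes $O(j)$ steps, since $\hat J(0)=0$ and $0\le\hat J'\le\|V\|^2/4\le2^j\Delta_j$.

**Lemma 4 (Retraction)** *Let $j\ge1$, $\|V\|\le2^j\alpha$, and $Q(W+V)\le Q(W)-\Delta_j$. With probability at least $1-2e^{-M}$, RETRACT returns a model $U$ satisfying*

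$$\|U-W\|\le2^j\alpha,\qquad Q(U)\le Q(W)-\Delta_j,\qquad D(W,U)\le48\Delta_j. \tag{8}$$

**Proof** Write $\Delta=\Delta_j$. We first show that, with the stated probability, all $\theta\in[0,1]$ satisfy

$$\hat J(\theta)\ge2\Delta\ \Rightarrow\ J(\theta)\ge\Delta,\qquad\quad \hat J(\theta)\le3\Delta\ \Rightarrow\ J(\theta)\le6\Delta. \tag{9}$$

By Lemma 3, $\phi$ takes values in $[0,R]$ with $R=4^j\alpha^2/8$. The batch size times $\Delta/R$ equals $4M$.

Let $\theta_1$ be the largest $\theta$ with $J(\theta)\le\Delta$. The multiplicative Chernoff bound gives $\hat J(\theta_1)<2\Delta$, except with probability $e^{-4M/3}$. Monotonicity then gives the first implication.

The second implication is trivial if $J(1)\le6\Delta$. Otherwise, choose $\theta_2$ with $J(\theta_2)=6\Delta$. Then $\hat J(\theta_2)>3\Delta$, except with probability $e^{-3M}$, and monotonicity again applies.

Assume Eq. (9). The norm bound is immediate. If $U=W+V$, the decrease in $Q$ holds by assumption, and $D(W,U)\le8J(1)\le48\Delta$.

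Otherwise $U=W+\theta V/2$ with $\Delta\le J(\theta)\le6\Delta$. Convexity of $Q$ gives $Q(W+\theta V)\le Q(W)$. Since the penalty is convex,

$$Q(U)\le\tfrac12Q(W)+\tfrac12Q(W+\theta V)-J(\theta)\le Q(W)-\Delta.$$

Also $D(W,U)\le8J(\theta/2)\le8J(\theta)\le48\Delta$. ■

The only uniform estimate we need is over single features, for a fixed residual. It follows from standard tools, and we prove it in Appendix A.

**Lemma 5 (Estimating correlations)** *Let $\mathcal H$ have dimension at most $d$. Let $\xi(x,y)\in\mathbb R^k$ satisfy $\|\xi\|_q\le R$ and $\mathbb E\|\xi\|_q^2\le\sigma^2$. For $m$ independent examples and $t\ge1$, with probability at least $1-e^{-t}$,*

$$\sup_h\Big\|\frac1m\sum_{i=1}^mh(x_i)\xi(x_i,y_i)-\mathbb E[h\xi]\Big\|_q\le C\Big(\sigma\sqrt{\frac{d+\kappa+t}m}+\frac{Rt}m\Big),$$

*where $C$ is an absolute constant.*

**Theorem 6** *Let the loss be nonnegative and convex and satisfy Eq. (1). Let $\mathcal H$ have dimension at most $d$, and let the weak learner satisfy Eq. (7). Let $\lambda\ge0$, $0<\varepsilon\le\sqrt{\ell_0}$, and $\delta\in(0,1)$. For a suitable $M$, the algorithm of Fig. 2 has the following properties.*

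*(i) It makes at most $100\ell_0/\varepsilon^2$ weak-learner calls, and its output has at most that many active features.*

*(ii) The number of examples it draws is*

$$O\Big(\frac{\ell_0}{\varepsilon^2}\Big(d+\kappa+\log\frac{2\ell_0}{\varepsilon^2\delta}\Big)\log^3\frac{2\ell_0}{\varepsilon^2}\Big).$$

*(iii) For every distribution, its output satisfies $\operatorname{viol}(W)\le\varepsilon$ with probability at least $1-\delta$.*

**Proof** By minimality of $K$, we have $T\le4\ell_0/\alpha^2=100\ell_0/\varepsilon^2$. There are at most $T$ calls to STEP, and only features returned by the weak learner ever become active. This proves (i).

Let $\Lambda=d+\kappa+\log(4T/\delta)$ and $M=\lceil C_1K^2\Lambda\rceil$, for a large absolute constant $C_1$. At each level $j\ge1$ there are at most $2^{K-j}$ calls to BOOST, and each draws two batches of size $2^jM$. Including the initial batch, the total is at most $(2K+1)TM$. This proves (ii).

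For (iii), call a correlation batch *good* if its average is within $\alpha/(K+1)$, in $\|\cdot\|_*$, of its expectation given the past. Call a retraction batch good if the resulting model satisfies Eq. (8).

Suppose that all batches so far are good. Every estimate passed to a call is the sum of the initial average and at most $K$ corrections. Their expectations telescope to $G(W)$, where $W$ is the model passed to that call. The estimate therefore has error at most $\alpha$, and Lemma 2 applies to every STEP. Each completed call at level $0$ satisfies Eq. (8), because $D(W,U)\le\alpha^2$. Each completed call at a higher level satisfies Eq. (8) because its retraction batch was good.

We now bound the conditional probability that the next batch is bad.

If it is a retraction batch at level $j$, both subcalls satisfied Eq. (8) at level $j-1$. Hence $\|W''-W\|\le2^j\alpha$ and $Q(W'')\le Q(W)-\Delta_j$. By Lemma 4, the batch is bad with probability at most $2e^{-M}\le\delta/(2T)$.

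If it is a correction batch at level $j$, the function $\xi=\xi_{W,W'}$ was fixed before the batch was drawn. By Eq. (8) at level $j-1$,

$$\|\xi\|_q\le2^j\alpha,\qquad \mathbb E\|\xi\|_q^2\le12\cdot2^j\alpha^2.$$

The initial batch obeys the same bounds with $j=K$ and $\xi=\nabla\ell(0,y)$, since $2\ell_0<2^K\alpha^2$. Apply Lemma 5 with $m=2^jM$ and $t=\log(4T/\delta)$. Except with probability $\delta/(4T)$, the error is at most

$$C\alpha\Big(\sqrt{12\Lambda/M}+\Lambda/M\Big)\le\frac\alpha{K+1}.$$

There are fewer than $2T$ batches, so all are good with probability at least $1-\delta$. On this event the top call cannot return. If it did, Eq. (8) would give a model with $Q(U)\le\ell_0-\Delta_K<0$. Hence some STEP halts, and Lemma 2 completes the proof. ■

**Multiclass problems** For $k$ classes, Theorem 6 gives $O(\log k/\varepsilon^2)$ features shared by all classes. The sample size is $\tilde O(d/\varepsilon^2)$ for the $\ell_1/\ell_2$ penalty and $\tilde O((d+k)/\varepsilon^2)$ for $\ell_1/\ell_\infty$. Here $\tilde O$ hides logarithms of $k$, $1/\varepsilon$ and $1/\delta$.

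**Weaker weak learners** Eq. (7) was used only when STEP halts. Suppose the weak learner guarantees just $\|\hat g_h\|_q\ge\gamma\|\hat G\|_*-\alpha$ for some $\gamma\in(0,1]$, and otherwise chooses adversarially in $\mathcal H$. Parts (i) and (ii) are unchanged. With probability at least $1-\delta$, the output satisfies

$$\|G(W)\|_*\le(\lambda+3\alpha)/\gamma+2\alpha\le(\lambda+\varepsilon)/\gamma .$$

## 5. Optimal sample size for explicit features

When the $n$ features are listed explicitly, an algorithm can hold a dense model temporarily and then prune it by sampling. We use this to remove the logarithms in Theorem 6.

Let $d_0=\log n+\kappa\log2$. Define $\chi(a)=\cosh\|a\|_2$ for $p=2$, and $\chi(a)=\prod_r\cosh a_r$ for $p=\infty$. Put

$$\Phi(\Theta)=\log\Big(\frac1n\sum_h\chi(\theta_h)\Big).$$

This function is convex, with $\Phi(0)=0$ and $\Phi(\Theta)\ge\|\Theta\|_*-d_0$. In both cases $\nabla^2\chi(a)[u,u]\le\chi(a)\|u\|_q^2$. For $p=2$, this follows from $\sinh s\le s\cosh s$. For $p=\infty$, it follows by writing $\chi(a)$ as the average of $e^{s\cdot a}$ over sign vectors $s$. Hence $\nabla^2\Phi[U,U]\le\|U\|_*^2$.

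We need two consequences. First, the conjugate $\omega=\Phi^*$ is 1-strongly convex with respect to $\|\cdot\|$, and $0\le\omega\le d_0$ on the unit ball. Second, independent copies $Z_i$ of a random matrix $Z$ satisfy

$$\mathbb E\Big\|\frac1m\sum_{i=1}^mZ_i-\mathbb EZ\Big\|_*\le\sqrt{8d_0\,\mathbb E\|Z\|_*^2/m}. \tag{10}$$

Indeed, adding the centered terms one at a time gives $\mathbb E\Phi\big(a\sum_i(Z_i-\mathbb EZ)\big)\le2a^2m\,\mathbb E\|Z\|_*^2$. Eq. (10) follows from the lower bound on $\Phi$ by optimizing over $a>0$.

We treat the error $E=\hat G-G(W)$ as a linear perturbation of the objective, and write $Q_E(U)=Q(U)+\langle E,U\rangle$. Call the pair $(W,\hat G)$ *$(\mu,\Delta)$-stable* if

$$Q_E(W)\le Q_E(W+V)+\mu\|V\|+\Delta\qquad\text{for all }V.$$

**Lemma 7 (One stage)** *Let $(W,\hat G)$ be $(\mu,\Delta)$-stable, with $\mu\ge0$ and $\Delta>0$. Let $\eta>0$ and $0<\rho\le1/4$. From $2\lceil d_0\Delta/(\rho\eta)^2\rceil$ fresh examples, one can compute a pair $(W^+,\hat G^+)$ with at most $\lceil\Delta/(\rho\eta^2)\rceil$ new active features. With probability at least $1-400\rho$, this pair is $(\mu+2\eta,\Delta/32)$-stable and its error satisfies $\|E^+-E\|_*\le\eta$.*

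**Proof** Define

$$F(V)=Q_E(W+V)-Q_E(W)+(\mu+\eta)\|V\|.$$

Stability gives $F(V)\ge\eta\|V\|-\Delta$. Since $F(0)=0$, the function attains its minimum $F^\star\le0$ in the ball of radius $B=\Delta/\eta$. Also $-\Delta\le F(V/2)\le F(V)/2-J(1)$, so Lemma 3 gives

$$D(W,W+V)\le4F(V)+8\Delta. \tag{11}$$

*Minimization.* We can write $F(V)=L(W+V)-L(W)-\langle G(W),V\rangle+\psi(V)$, where the convex function

$$\psi(V)=\langle\hat G,V\rangle+\lambda\|W+V\|-\lambda\|W\|+(\mu+\eta)\|V\|$$

is known to the algorithm. Let $m=\lceil d_0\Delta/(\rho\eta)^2\rceil$. For $i=1,\dots,m$, let $V_i$ minimize

$$\Gamma_i(V)=\sum_{i'<i}\langle Z_{i'},V\rangle+i\,\psi(V)+\frac{B^2}\rho\,\omega(V/B)$$

over the ball of radius $B$. Then draw a fresh example $(x_i,y_i)$, and let $Z_i$ have rows $h(x_i)\xi_{W,W+V_i}(x_i,y_i)$.

The function $\Gamma_i$ is $1/\rho$-strongly convex. For every $V$ in the ball, we therefore have

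$$\Gamma_i(V)+\langle Z_i,V\rangle\ge\Gamma_i(V_i)+\langle Z_i,V_i\rangle-\tfrac\rho2\|Z_i\|_*^2.$$

Apply this with $V=V_{i+1}$ for $i<m$, and with a minimizer $V^\star$ of $F$ for $i=m$. Telescoping gives

$$\sum_i\big(\langle Z_i,V_i-V^\star\rangle+\psi(V_i)-\psi(V^\star)\big)\le\frac{B^2d_0}\rho+\frac\rho2\sum_i\|Z_i\|_*^2.$$

The conditional mean of $Z_i$ is the gradient of the convex function $F-\psi$ at $V_i$. Let $\bar e=\frac1m\sum_i\mathbb EF(V_i)-F^\star$. Taking expectations and using Eq. (11) with $F^\star\le0$, we get

$$\bar e\le\rho\Delta+\tfrac\rho2(4\bar e+8\Delta).$$

Hence $\bar e\le10\rho\Delta$. By convexity, the average $\bar V$ of the $V_i$ satisfies $\mathbb EF(\bar V)\le F^\star+10\rho\Delta$.

*Pruning.* Keep the rows of $\bar V$ that are active in $W$. Let the other rows have total norm $b\le B$. If $b>0$, replace them by a sum of $s=\lceil\Delta/(\rho\eta^2)\rceil$ independent terms. Each term picks one of those rows, $h$, with probability $\|\bar v_h\|_p/b$, and places $(b/s)\bar v_h/\|\bar v_h\|_p$ in it. Call the result $\tilde V$.

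This operation preserves both $\|\bar V\|$ and $\|W+\bar V\|$. It changes $\bar V$ by $s$ independent mean-zero increments of norm at most $2B/s$. Applying Eq. (6) to one increment at a time shows that $\mathbb EF$ grows by at most $2B^2/s\le2\rho\Delta$. By Markov's inequality, $F(\tilde V)\le F^\star+\Delta/32$, except with probability $384\rho$.

Assume this event and set $W^+=W+\tilde V$. Comparing $F(\tilde V)$ with $F(\tilde V+V)$ and using the triangle inequality gives

$$Q_E(W^+)\le Q_E(W^++V)+(\mu+\eta)\|V\|+\Delta/32\qquad\text{for all }V.$$

*Updating the estimate.* Obtain $\hat G^+$ by adding to $\hat G$ the average of $h\,\xi_{W,W^+}$ over $m$ fresh examples. Eq. (11) gives $D(W,W^+)\le9\Delta$, so Eq. (10) gives $\mathbb E\|E^+-E\|_*\le9\rho\eta$. Thus $\|E^+-E\|_*\le\eta$, except with probability $9\rho$. Replacing $E$ by $E^+$ in the last display costs at most $\eta\|V\|$. ■

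**Theorem 8** *Let the loss be as in Theorem 6, and let $\mathcal H$ consist of $n$ explicitly given features. For $\lambda\ge0$ and $0<\varepsilon\le\sqrt{\ell_0}$, there is a randomized algorithm that draws $O(\ell_0(\log n+\kappa)/\varepsilon^2)$ examples and outputs a model with $O(\ell_0/\varepsilon^2)$ active features. For every distribution, the output has violation at most $\varepsilon$ with probability at least $2/3$.*

**Proof** Let $\beta=\alpha/20$. Start at $W=0$ and estimate $G(0)$ from $O(d_0\ell_0/\beta^2)$ examples. By Eq. (10), the error is at most $\beta$ with probability $0.9$. The initial pair is then $(\beta,\ell_0)$-stable, because $Q\ge0$ and $Q(0)\le\ell_0$.

Apply Lemma 7 for $t=0,1,\dots$ with

$$\Delta=32^{-t}\ell_0,\qquad \eta=2^{-t}\beta,\qquad \rho=2^{-t}/4000,$$

and stop once $\Delta\le\beta^2$. Apart from rounding, stage $t$ uses $O(2^{-t}d_0\ell_0/\beta^2)$ examples and adds $O(4^{-t}\ell_0/\beta^2)$ features. There are $O(\log(\ell_0/\beta^2))$ stages, so both totals are as claimed. The total failure probability is at most $0.1+0.2$.

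If no stage fails, the final pair has $\mu\le5\beta$ and $\|E\|_*\le3\beta\le\alpha$. Every $V$ of norm $\alpha$ then satisfies

$$Q(W)-Q(W+V)\le8\beta\alpha+\beta^2=161\beta^2<\alpha^2/2.$$

Run STEP once, using exhaustive search as the weak learner. By Lemma 2 it must halt, and its output has violation at most $\varepsilon$. Halting adds no features. ■

## 6. Optimality properties

The following bounds use standard testing arguments. They apply to every algorithm.

**Theorem 9** *Let $0\le\lambda\le\varepsilon\le1/160$ with $\varepsilon>0$.*

*(i) For the binary logistic loss and every integer $d\ge1$, there is a class of $2^d$ features on which reaching violation $\varepsilon$ with probability $2/3$, for every distribution, requires $\Omega(d/\varepsilon^2)$ examples.*

*(ii) For the multiclass logistic loss with $k\ge2$ and $p=\infty$, the same goal requires $\Omega(k/\varepsilon^2)$ examples, even with one feature.*

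*(iii) For the binary logistic loss, there is an instance on which every model with violation at most $\varepsilon$ has at least $1/(400\varepsilon^2)$ active features. For the multiclass loss with $p=\infty$ and $k=2^b$, the bound is $b/(400\varepsilon^2)$.*

**Proof** By Eq. (2), violation at most $\varepsilon$ implies $\|G(W)\|_*\le2\varepsilon$.

For (i), let $x$ be uniform on $d$ points and let $\mathcal H$ contain all sign patterns on them. Let $\Pr(y=1\mid x)=\frac12+as_x$, where $a=40\varepsilon$ and the signs $s_x$ are uniformly random. Then $\|G(W)\|_*$ is the mean absolute error of the predicted probabilities. A successful model recovers all but a $1/20$ fraction of the signs. The expected fraction of wrong signs is thus at most $1/3+1/20<0.4$.

Flipping one sign changes the law of the sample by at most $16ma^2/d$ in relative entropy. By Pinsker's inequality, each sign is wrong with probability at least $\frac12(1-\sqrt{8ma^2/d})$. Hence $m\ge d/(200a^2)$.

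For (ii), use one constant feature. Let the class label be the pair $(x,y)$ from part (i), with $d=\lfloor k/2\rfloor$. Now $\|G(W)\|_*$ is the $\ell_1$ error of the predicted class distribution. Guess $s_x$ by comparing the predicted probabilities of $(x,1)$ and $(x,-1)$. Each wrong guess contributes at least $2a/d$ to the error, and the same argument applies.

For (iii), let $y$ be uniform on $\{\pm1\}^b$, with $b=1$ in the binary case, and let $a=10\varepsilon$. For each bit $i$, take a group of more than $1/(4a^2)$ sign-valued features with $\mathbb E[h\mid y]=ay_i$. All features are independent given $y$.

Suppose that $W$ uses $s\le1/(4a^2)$ features from group $i$. Their joint laws under $y_i=1$ and $y_i=-1$ have total variation distance at most $\sqrt{1-(1-a^2)^s}\le1/2$. The other groups are independent of this group and of $y_i$. A label $\hat y$ drawn from the model's predicted distribution therefore has $\Pr(\hat y_i\ne y_i)\ge1/4$.

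Let $h$ be an unused feature of group $i$. In the binary case, $|g_h(W)|=a\Pr(\hat y\ne y)\ge a/4>2\varepsilon$. In the multiclass case,

$$\|g_h(W)\|_1\ge|\mathbb E[h(x)(\hat y_i-y_i)]|=2a\Pr(\hat y_i\ne y_i)>2\varepsilon .$$

So each of the $b$ groups must supply more than $1/(4a^2)$ active features. ■

## 7. Conclusion

For binary logistic models with $\lambda=\varepsilon$, the penalized empirical minimizer needs about $\varepsilon^{-4}\log n$ examples in the worst case before its stopping certificate holds on the distribution. At constant confidence, the optimal number is $\Theta(\varepsilon^{-2}\log n)$, and it can be attained together with the optimal number of features, $\Theta(\varepsilon^{-2})$. Retraction achieves the same bounds, up to logarithms in the sample size, when the features are available only through a weak learner. It also applies to mixed-norm penalties.

We do not know whether the logarithms in Theorem 6 are necessary with $O(\varepsilon^{-2})$ weak-learner calls. Our lower bounds for general algorithms assume $\lambda\le\varepsilon$, and our upper bounds do not cover the exponential loss.

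## Appendix A. Concentration of correlations

**Proof of Lemma 5** Let $Y$ be the supremum in the lemma. It is the supremum of the centered empirical process indexed by the functions $h(x)\,u\cdot\xi(x,y)$, where $h\in\mathcal H$ and $u$ ranges over a countable dense subset of the unit $\ell_p$ ball. These functions are bounded by $R$ and have variance at most $\sigma^2$. Bousquet's (2002) inequality gives, with probability at least $1-e^{-t}$,

$$Y\le2\,\mathbb EY+C\big(\sigma\sqrt{t/m}+Rt/m\big).$$

Here and below, $C$ is an absolute constant that may change from line to line.

Write $\xi_i=\xi(x_i,y_i)$ and $X_h=\sum_i\epsilon_ih(x_i)\xi_i$, where the $\epsilon_i$ are independent random signs. Symmetrization gives $\mathbb EY\le\frac2m\mathbb E\sup_h\|X_h\|_q$. Condition on the sample and let $S^2=\sum_i\|\xi_i\|_q^2$. Since $\mathbb ES\le\sigma\sqrt m$, it suffices to prove

$$\mathbb E_\epsilon\sup_h\|X_h\|_q\le CS\sqrt{d+\kappa}. \tag{12}$$

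We may assume that $S>0$.

Suppose that $q=2$. Let $\nu$ place mass $\|\xi_i\|_2^2/S^2$ at $x_i$. Hoeffding's inequality in Hilbert space (Pinelis, 1994) gives

$$\Pr\big(\|X_h-X_{h'}\|_2>aS\|h-h'\|_{L_2(\nu)}\big)\le2e^{-a^2/2}.$$

The real process $\|X_h\|_2$ thus has sub-Gaussian increments, and each of its values has mean at most $S$. Dudley's entropy bound yields

$$\mathbb E_\epsilon\sup_h\|X_h\|_2\le S+CS\int_0^1\sqrt{d\log(3/u)}\,du\le CS\sqrt d .$$

Suppose that $q=1$. Then $\sup_h\|X_h\|_1=\max_{s\in\{\pm1\}^k}Y_s$, where $Y_s=\sup_h|s\cdot X_h|$. The previous case, applied to the scalars $s\cdot\xi_i$, gives $\mathbb E_\epsilon Y_s\le CS\sqrt d$. Changing $\epsilon_i$ changes $Y_s$ by at most $2\|\xi_i\|_1$. By the bounded differences inequality, $Y_s-\mathbb E_\epsilon Y_s$ is sub-Gaussian with variance proxy $S^2$. Taking the maximum over the $2^k$ sign vectors therefore adds at most $S\sqrt{2k\log2}$ to the expectation. This proves Eq. (12). ■
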